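# The Limits of Total Variation Based Interior Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation (TV) minimization solves the interior problem when the region of interest (ROI) is piecewise constant, and it fails for certain smooth images. We decide all the remaining cases for a disk ROI in the plane, with every line through the ROI measured and the TV taken over the ROI. An image of bounded variation is recovered if and only if the direction of its absolutely continuous gradient, where defined, is the rotated gradient of a 1-Lipschitz function vanishing on the ROI boundary. It follows that at least half of the TV of a recoverable image is singular, or edge, variation. One half is attained, by an image whose gradient vanishes nowhere. For piecewise smooth images, the criterion says that the level lines form an optimal transport pattern. When it holds, recovery is Hölder stable on compact subsets of the ROI under an a priori bound on the attenuation. The jumps of any piecewise smooth image whose edges have nonzero curvature almost everywhere are also the jumps of a recoverable image. Finally, we disprove the conjecture of Yu and Wang that images of piecewise constant Gaussian curvature are recovered by minimizing the variation of the curvature.

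**Keywords:** Computed tomography (CT); interior tomography; total variation; optimal transport; Gaussian curvature

## I. Introduction

Line integrals through an ROI do not determine the image on that ROI (Natterer, 2001), so an exact method needs prior information. A known sub-region is enough (Ye *et al*., 2007; Kudo *et al*., 2008). Yu and Wang (2009) replaced it by a sparse gradient. They showed that TV minimization recovers a piecewise constant ROI, and they constructed a smooth image for which it fails. Their positive result was completed by Yu *et al*. (2009) and Han *et al*. (2009). They also conjectured analogues for piecewise polynomial images and for images of piecewise constant Gaussian curvature.

Later work enlarged the image model by changing the functional. Yang *et al*. (2010) recovered piecewise polynomials with a high-order TV, and Ward *et al*. (2015) recovered generalized splines with seminorms along lines. Katsevich *et al*. (2012) proved a stability estimate for an ROI that is polynomial of known degree. Ilmavirta and Mönkkönen (2022) proved uniqueness among images that satisfy a constant coefficient differential equation on a sub-region. These are all sufficient conditions. To our knowledge, the class of images that TV minimization itself recovers has not been identified, and the curvature conjecture has not been decided.

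Here we identify that class for a disk ROI in the plane. A piecewise constant image carries all of its variation on edges. This share can be lowered to one half and no further. Sparsity of the gradient turns out to be neither necessary nor sufficient. A spiral ramp filling the whole ROI is recovered, while a piecewise constant image with one arbitrarily small smooth bump is not.

Several ingredients come from other fields. The link between planar least gradient problems and optimal transport is due to Górny *et al*. (2017) and was developed by Dweik and Santambrogio (2019). Our density lemma is a compactly supported counterpart of the approximation theorem of Dipierro *et al*. (2017) for the fractional Laplacian. A similar factor of two, with a vortex as the extremal case, occurs in the lifting of circle-valued maps (Dávila and Ignat, 2003).

The next section contains the criterion and its consequences. The third section treats noisy data. The last section disproves the curvature conjecture and states what remains open.

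## II. Theoretical Analysis

Let $\Omega_b$ be the open disk of radius $b$ centered at the origin. The ROI is $\Omega_a$, where $0<a<1$. An *object* is a real function $f\in L^2(\mathbb R^2)$ that vanishes outside $\Omega_1$. Its *data* are the values of the Radon transform $Rf(s,\theta)$ for $|s|<a$ and $\theta\in S^1$. A *ghost* is an object with zero data. We write $x^\perp=(-x_2,x_1)$ and $\nabla^\perp\psi=(\nabla\psi)^\perp$.

For $f\in BV(\Omega_a)$, split the derivative into absolutely continuous and singular parts, $Df=\nabla f\,dx+D^sf$, and put

$$TV(f)=A(f)+S(f),\qquad A(f)=\int_{\Omega_a}|\nabla f|\,dx,\qquad S(f)=|D^sf|(\Omega_a).$$

Other objects have $TV=\infty$. An object with finite TV is *exact* if every object with the same data that differs from it on $\Omega_a$ has strictly larger TV. When we specify an image only on $\Omega_a$, its extension to $\Omega_1$ is arbitrary.

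Let $\Psi$ be the set of 1-Lipschitz functions on $\mathbb R^2$ that vanish outside $\Omega_a$. We write $w_h=w*\rho_h$, where $\rho_h$ is a standard radial mollifier supported in $\Omega_h$. The Hilbert transform along lines parallel to a unit vector $\omega$ is denoted by $H_\omega$.

The first lemma restates the filtered backprojection and differentiated backprojection formulas (Natterer, 2001; Noo *et al*., 2004).

### Lemma 2.1

Let $w$ be an object, let $\|Rw\|_{L^1((-a,a)\times S^1)}\le\varepsilon$, and define

$$g(z)=-\frac1{4\pi^2}\int_{S^1}\int_{a\le|s|\le1}\frac{Rw(s,\theta)}{(z\cdot\theta-s)^2}\,ds\,d\theta,\qquad z\in\mathbb C^2,\ |\operatorname{Re}z|<a.\tag{1}$$

Then $g$ is holomorphic, and

$$|\partial^\alpha g(z)|\le C_\alpha\|w\|_{L^1}(a-|\operatorname{Re}z|)^{-2-|\alpha|}.\tag{2}$$

On $\Omega_{a-h}$ we have, for every $\omega$,

$$|\partial^\alpha(w_h-g_h)|+|\partial^\alpha H_\omega w_h|\le C_\alpha\,\varepsilon\,h^{-2-|\alpha|}.\tag{3}$$

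In particular, a ghost coincides on $\Omega_a$ with the analytic function (1).

**Proof**—Holomorphy and (2) follow from $|z\cdot\theta-s|\ge a-|\operatorname{Re}z|$. Put $k_h=R\rho_h$. Let $\Lambda$ be the ramp filter, whose kernel away from the origin is $-1/(\pi s^2)$. The Fourier slice theorem gives

$$w_h(x)=\frac1{4\pi}\int_{S^1}(\Lambda k_h*Rw)(x\cdot\theta,\theta)\,d\theta,$$

$$H_\omega w_h(x)=-\frac1{4\pi}\int_{S^1}\operatorname{sgn}(\theta\cdot\omega)\,(k_h'*Rw)(x\cdot\theta,\theta)\,d\theta.$$

For $|x|<a-h$, the part of $Rw$ with $|s|\ge a$ contributes $g_h$ to the first integral and nothing to the second. The remaining part satisfies (3), because the $j$th derivatives of $\Lambda k_h$ and $k_h'$ are $O(h^{-2-j})$. For a ghost, take $\varepsilon=0$ and let $h\to0$. ∎

### Lemma 2.2

A ghost that is constant on a line segment in $\Omega_a$ is zero on that segment.

**Proof**—Suppose that $g(x+t\omega)=c$ for $|t|<\delta$. By (1), $g(x+\zeta\omega)$ is holomorphic in the strip $|\operatorname{Re}\zeta|<\delta$, so it equals $c$ there. Dominated convergence in (1) gives $g(x+iy\omega)\to0$ as $y\to\infty$. Hence $c=0$. ∎

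### Lemma 2.3

For every $a'\in(a,1)$ and every $k$, the ghosts in $C_c^\infty(\Omega_{a'})$ restrict to a dense subspace of $C^k(\overline{\Omega}_a)$.

**Proof**—For $\chi\in C_c^\infty((a^2,a'^2))$, define

$$g_\chi(x)=-\frac1\pi\int_{\mathbb R}\chi'(|x|^2+y^2)\,dy=-\frac1\pi\int_{|x|^2}^\infty\frac{\chi'(t)}{\sqrt{t-|x|^2}}\,dt.$$

Then $g_\chi\in C_c^\infty(\Omega_{a'})$, and integration in polar coordinates gives $Rg_\chi(s,\theta)=\chi(s^2)$. Thus $g_\chi$ and all its derivatives are ghosts.

Suppose that a continuous functional $T$ on $C^k(\overline\Omega_a)$ annihilates them. The function

$$P_\alpha(t)=T\big(\partial_x^\alpha(t-|x|^2)^{-1/2}\big)$$

is analytic for $t>a^2$ and tends to zero at infinity. Since $\int\chi'P_\alpha\,dt=0$ for every $\chi$, it is constant on an interval, and hence identically zero. Expanding in powers of $1/t$, we obtain $T(\partial^\alpha|x|^{2j})=0$ for all $\alpha$ and $j$.

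With $\zeta=x_1+ix_2$, every monomial in $\zeta$ and $\bar\zeta$ is a multiple of a derivative of some $(\zeta\bar\zeta)^j$. Therefore $T$ annihilates all polynomials, and $T=0$. ∎

### Lemma 2.4

If $\psi\in\Psi$ and $v\in BV(\Omega_a)$, then $\left|\int\nabla^\perp\psi\cdot\nabla v\,dx\right|\le S(v)$. In particular, the integral vanishes for $v\in W^{1,1}(\Omega_a)$.

**Proof**—Mollifying $\lambda\psi(x/\lambda)$, with $\lambda\uparrow1$, gives functions $\psi_n\in\Psi\cap C_c^\infty(\Omega_a)$ whose gradients converge weakly-$*$ to $\nabla\psi$. The fields $\nabla^\perp\psi_n$ are divergence free, so

$$\int\nabla^\perp\psi_n\cdot\nabla v\,dx=-\int\nabla^\perp\psi_n\cdot dD^sv.$$

The right side is at most $S(v)$ in absolute value. Let $n\to\infty$. ∎

### Theorem 2.1

Let $f$ be an object with finite TV. Then

$$\inf\{TV(u):u\text{ has the same data as }f\}=S(f)+\max_{\psi\in\Psi}\int\nabla^\perp\psi\cdot\nabla f\,dx.\tag{4}$$

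For any $a'\in(a,1)$, the following statements are equivalent.

(i) $f$ is exact.

(ii) $TV(f+g)\ge TV(f)$ for all ghosts $g\in C_c^\infty(\Omega_{a'})$ of sufficiently small supremum norm.

(iii) There is a $\psi\in\Psi$ such that

$$\nabla^\perp\psi\cdot\nabla f=|\nabla f|\quad\text{a.e. in }\Omega_a.\tag{5}$$

**Proof**—Let $u=f+g$ have the same data as $f$ and finite TV. By Lemma 2.1, $g$ is analytic in $\Omega_a$. Having finite variation, it belongs to $W^{1,1}(\Omega_a)$. For $\psi\in\Psi$, Lemma 2.4 gives

$$TV(u)-S(f)=\int_{\Omega_a}|\nabla f+\nabla g|\ge\int\nabla^\perp\psi\cdot(\nabla f+\nabla g)=\int\nabla^\perp\psi\cdot\nabla f.\tag{6}$$

By Lemma 2.3, the infimum of the first integral over ghosts in $C_c^\infty(\Omega_{a'})$ is the $L^1$ distance from $\nabla f$ to the subspace $\{\nabla v:v\in C^\infty(\overline\Omega_a)\}$. By the Hahn–Banach theorem, this distance equals $\int z\cdot\nabla f$ for some field $z$ with $|z|\le1$ that annihilates the subspace. Extended by zero, $z$ is divergence free in $\mathbb R^2$. Hence $z=\nabla^\perp\psi$ for a 1-Lipschitz function $\psi$ that is constant outside $\Omega_a$, and we take this constant to be zero. This proves (4).

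Statement (i) implies (ii). If (ii) holds, convexity removes the restriction on the size of $g$. The distance above then equals $A(f)$, which gives (iii).

Now assume (iii), and suppose that $TV(f+g)\le TV(f)$ for a ghost $g$ that is not identically zero on $\Omega_a$. Equality must hold in (6). With $z=\nabla^\perp\psi$, we therefore have $\nabla f=|\nabla f|z$ and $\nabla f+\nabla g=|\nabla f+\nabla g|z$ almost everywhere. Consequently,

$$\nabla\psi\cdot\nabla g=0\quad\text{and}\quad|\nabla\psi|=1\qquad\text{a.e. on }\{\nabla g\ne0\}.$$

By Lemma 2.2, there is a point at which $g\ne0$ and $\nabla g\ne0$. Near it, choose smooth coordinates $(g,k)$, ranging over a rectangle, with $\nabla k\cdot\nabla g=0$. The first identity shows that $\psi$ is a function of $k$ alone. The second then shows that the smooth positive function $|\nabla k|$ also depends on $k$ alone.

After reparametrizing $k$, we may assume that $|\nabla k|=1$. Differentiating gives $(D^2k)\nabla k=0$, so the integral curves of $\nabla k$ are straight. These curves are the level lines of $g$. Thus $g$ is a nonzero constant on a segment, contrary to Lemma 2.2. ∎

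Two features of this result deserve mention. A minimizer is automatically unique on the ROI. Also, by (ii), nonnegativity or an upper bound cannot prevent failure when $f$ satisfies those constraints with a margin on some $\Omega_{a'}$.

### Theorem 2.2

Every exact object satisfies

$$S(f)\ge\tfrac12\,TV(f).\tag{7}$$

In particular, no nonconstant image in $W^{1,1}(\Omega_a)$ is exact. Equality in (7) holds for some exact objects whose gradient vanishes nowhere.

**Proof**—Integrating (5) and applying Lemma 2.4 gives $A(f)\le S(f)$, which is (7).

For the equality case, use polar coordinates $(r,\vartheta)$ with $0<\vartheta<2\pi$. Let $f=\Theta(\vartheta)$ on $\Omega_a$, where $\Theta\in C^1[0,2\pi]$ and $\Theta'>0$. The gradient has length $\Theta'/r$ and points in the angular direction. Hence $\psi=-(a-r)_+$ satisfies (5), and $f$ is exact. The only jump lies on the radius $\vartheta=0$, and

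$$A(f)=a\,\big(\Theta(2\pi)-\Theta(0)\big)=S(f).\qquad∎$$

Next, we turn (5) into a geometric test. Consider finitely many compact $C^2$ arcs in $\overline\Omega_a$ that meet one another and $\partial\Omega_a$ only at endpoints, and only at nonzero angles. We call them *edges* and denote their union by $\Gamma$. An image $f$ is *piecewise smooth* if $\Omega_a\setminus\Gamma$ consists of finitely many Lipschitz domains, called *pieces*, on each of which $f$ is the restriction of a function in $C^2(\mathbb R^2)$.

For such an image, $D^sf=[f]\nu\,\mathcal H^1|_\Gamma$, where $[f]$ is the jump and $\nu$ is the unit normal. Green's formula on the pieces gives

$$\int\nabla^\perp\varphi\cdot\nabla f\,dx=\int_\Gamma\varphi\,m\,d\mathcal H^1\tag{8}$$

for every Lipschitz $\varphi$ vanishing outside $\Omega_a$. Here the bounded function $m$ is, up to sign, the tangential derivative of $[f]$.

Where $\nabla f\ne0$, define a unit vector $\tau$ by $\tau^\perp=\nabla f/|\nabla f|$. A *level arc* is a compact integral curve of $\tau$ inside a piece. Finally, let

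$$d(x,y)=\min\{|x-y|,\ 2a-|x|-|y|\}.$$

This is the distance in $\overline\Omega_a$ when travel along the boundary is free. A function on $\overline\Omega_a$, extended by zero, belongs to $\Psi$ exactly when it is 1-Lipschitz for $d$ and vanishes on the boundary.

### Theorem 2.3

A piecewise smooth image is exact if and only if every finite list of level arcs $c_1,\dots,c_n$, with $c_i$ running from $p_i$ to $q_i$, satisfies

$$\sum_{i=1}^n\operatorname{length}(c_i)\le\sum_{i=1}^n d(q_i,p_{i+1}),\qquad p_{n+1}=p_1.\tag{9}$$

In particular, all level arcs of an exact image are straight.

**Proof**—If (5) holds, then $\nabla\psi=\tau$ almost everywhere on the open set where $\tau$ is defined. Thus $\psi$ is $C^1$ there, and $\operatorname{length}(c_i)=\psi(q_i)-\psi(p_i)$. Summing and regrouping gives (9).

For the converse, we use the chain construction of Rockafellar (1966). Fix $o\in\partial\Omega_a$ and set

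$$\psi(x)=\inf\Big\{d(x,p_1)+\sum_{i=1}^n\big(d(q_i,p_{i+1})-\operatorname{length}(c_i)\big)\Big\}.$$

The infimum is over all lists with $n\ge0$, and this time $p_{n+1}=o$. The triangle inequality and (9) give $\psi(o)=0$. Hence $\psi$ is finite and 1-Lipschitz for $d$, so $\psi\in\Psi$.

Placing a level arc $c$ from $p$ to $q$ at the front of a list shows that $\psi(q)-\psi(p)\ge\operatorname{length}(c)$. Therefore $\nabla\psi=\tau$ wherever both are defined, which is (5). Straightness is the case $n=1$ of (9). ∎

Thus an image is exact when its level lines cannot be shortened by cutting and reconnecting them. We give three examples.

**Example 1.** Add a nonzero smooth bump, compactly supported in one piece, to a piecewise constant image. By Sard's theorem the bump has a closed regular level curve, so the image is not exact. The height and the support of the bump may be arbitrarily small.

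**Example 2.** Let $f=\Theta(x_1)$ on an inclusion $\Omega_b$ with $b<a$, where $\Theta\in C^2(\mathbb R)$ and $\Theta'>0$. Let $f$ be constant on the rest of the ROI. Then $f$ is exact if and only if $b\le a/2$. Necessity follows by applying (9) to the vertical diameter of the inclusion. For sufficiency, take $\psi=-x_2$ truncated at the levels $\pm(a-|x|)_+$.

**Example 3.** For $0<\delta<a$, let $f=x_1\operatorname{sgn}x_2$ on the lens $|x|+|x_2|<\delta$, and let $f=\vartheta$ on the rest of the ROI. This image is piecewise smooth with four pieces, and $|\nabla f|\ge1$ on each. It is exact, because $\psi=\max\{|x|-a,\ \delta-a-|x_2|\}$ on $\Omega_a$ satisfies (5). Both $A(f)$ and $S(f)$ equal $2\pi a+O(\delta)$. Hence the constant in (7) is also sharp among piecewise smooth images.

A piecewise constant image has a constant contrast along each edge. We now show that curved edges of an exact image can carry variable contrasts with no further restriction.

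### Theorem 2.4

Let $f$ be piecewise smooth, and suppose that its edges have nonzero curvature $\mathcal H^1$-almost everywhere. Then $f+v$ is exact for some $v\in W^{1,1}(\Omega_a)$. This image has the same jumps as $f$.

**Proof**—*Step 1: a transport problem.* Collapse $\partial\Omega_a$ to a point $o$, so that $d$ becomes a metric on a compact space. Let $\mu$ be $m\mathcal H^1|_\Gamma$ plus the point mass at $o$ that makes the total mass zero. Kantorovich duality (Santambrogio, 2015) provides a coupling of $\mu^-$ and $\mu^+$, and a function $\psi\in\Psi$, such that $\psi(q)-\psi(p)=d(p,q)$ for almost every coupled pair $(p,q)$.

Replace each pair by a shortest path from $p$ to $q$. This is either one segment, or at most two radial segments ending or starting on $\partial\Omega_a$. We obtain a finite measure $Q$ on oriented segments $I$ with the following properties.

(a) The function $\psi$ increases at unit speed along $I$.

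(b) By (8), for all $\varphi\in C_c^\infty(\Omega_a)$,
$$\int\big(\varphi(\text{end of }I)-\varphi(\text{start of }I)\big)\,dQ(I)=\int\nabla^\perp\varphi\cdot\nabla f\,dx.$$

(c) Each $I$ has an endpoint in $\Gamma\cap\Omega_a$. The segments with an endpoint in a given $\mathcal H^1$-null subset of $\Gamma\cap\Omega_a$ form a $Q$-null set.

Define the transport density by $\sigma(E)=\int\mathcal H^1(E\cap I)\,dQ(I)$.

*Step 2: $\sigma$ is absolutely continuous with respect to area.* For $r>0$, let $T_r$ be the closed set of points $x$ that admit a unit vector $e$ with $\psi(x+re)-\psi(x-re)=2r$. We first recall the standard Lipschitz bound on $e$ (compare Caffarelli *et al*., 2002). For two such pairs $(x,e)$ and $(x',e')$,

$$4r\le|x-x'+r(e+e')|+|x'-x+r(e+e')|\le2\sqrt{|x-x'|^2+r^2|e+e'|^2}.$$

Hence $|e-e'|\le|x-x'|/r$.

By (a), each segment crosses some horizontal or vertical rational line transversally, at an interior point that belongs to $T_r$ for some rational $r$. It therefore suffices to fix $r$ and one such line $\ell(s)$, and to consider only the corresponding segments. Let $P$ be the set of parameters $s$ for which $\ell(s)\in T_r$ and the direction $e(s)$ is transversal to $\ell$. The segments lie on the lines $L_s=\ell(s)+\mathbb Re(s)$, $s\in P$. Extend $e$ to a Lipschitz map on $\mathbb R$.

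Let $N$ be a Borel set of zero area. For almost every $s\in P$, the Jacobian of $(s,t)\mapsto\ell(s)+te(s)$ is affine in $t$ and nonzero at $t=0$. By the area formula, $\mathcal H^1(L_s\cap N)=0$ for all $s\in P$ outside a null set $Z\subset P$.

We claim that the lines $L_s$ with $s\in Z$ together meet $\Gamma$ in an $\mathcal H^1$-null set. Parametrize an edge by arclength as $c(t)$, and put

$$G(s,t)=(c(t)-\ell(s))\cdot e(s)^\perp.$$

Both $G$ and $\partial_tG$ are locally Lipschitz in $s$. Near a zero of $G$ at which $\partial_tG\ne0$, any two zeros of $G$ satisfy $|t-t'|\le C|s-s'|$. At a zero with $s\in P$, $\partial_tG=0$ and $c''(t)\ne0$, we have $\partial_t^2G\ne0$. The same inequality then holds for nearby zeros of $\partial_tG$.

Thus, apart from points of zero curvature, the intersection is covered by countably many Lipschitz images of subsets of $Z$. This proves the claim. By (c), $Q$-almost every segment under consideration lies on a line $L_s$ with $s\notin Z$. Hence $\sigma(N)=0$.

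*Step 3: the image.* Regard $\sigma$ as a nonnegative $L^1$ function. By Step 2, $\psi$ is differentiable $\sigma$-almost everywhere. By (a), its gradient at such points is the unit direction of the segment. Thus (b) reads

$$\int\nabla^\perp\varphi\cdot(\sigma\nabla^\perp\psi-\nabla f)\,dx=0\qquad\text{for all }\varphi\in C_c^\infty(\Omega_a).$$

The field in parentheses is integrable and curl free on a disk. It therefore equals $\nabla v$ for some $v\in W^{1,1}(\Omega_a)\subset L^2(\Omega_a)$. Now $\nabla(f+v)=\sigma\nabla^\perp\psi$, and $|\nabla\psi|=1$ almost everywhere on $\{\sigma>0\}$. Hence $f+v$ satisfies (5). ∎

## III. Reconstruction from Noisy Data

With noisy data, one minimizes the TV among objects that fit the measurements within the noise level and obey a fixed bound. We show that this procedure is stable for every bounded, exact, piecewise smooth image, including those of Examples 2 and 3.

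We use the two-constants theorem (Ransford, 1995). If a holomorphic function is bounded by $C$ in a domain, and by $\delta\le C$ on a part of the boundary, then it is bounded by $\delta^\beta C^{1-\beta}$ at any point where that part has harmonic measure $\beta$. Estimates of this kind for truncated Hilbert transforms appear in Katsevich *et al*. (2012) and Alaifari *et al*. (2016). In the version below, only derivatives are assumed to be small.

### Lemma 3.1

Let $0<\ell<1$, and let $\varphi\in C_c^\infty((-3,3))$ be real with $|\varphi|\le M$. If $|\varphi'|+|(H\varphi)'|\le\delta\le1$ on $[-\ell,\ell]$, then $|\varphi(0)|\le C\delta^\beta$. The constants $C$ and $\beta>0$ depend only on $\ell$ and $M$.

**Proof**—The function

$$F(\zeta)=\frac1{\pi i}\int\frac{\varphi(t)}{t-\zeta}\,dt$$

has upper boundary values $\varphi+iH\varphi$ and vanishes at infinity. Moreover, $|F'(\zeta)|\le M/|\operatorname{Im}\zeta|$, and $|F'(\zeta)|\le CM|\zeta|^{-2}$ for $|\zeta|\ge4$. Consider the domain

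$$U=\{\operatorname{Im}\zeta>0,\ |\operatorname{Re}\zeta|<\ell+\operatorname{Im}\zeta\}\cup\{|\zeta|>4\}\cup\{\infty\}.$$

The function $\Phi=(\zeta^2-\ell^2)F'$ is holomorphic in $U$ and continuous on its closure. It is at most $CM$ in modulus on $\partial U$, and at most $\delta$ on $[-\ell,\ell]$.

The harmonic measure of $[-\ell,\ell]$ has a positive lower bound $\beta$ on the path $\{iy:0<y\le\infty\}$. Hence $|\Phi(iy)|\le C\delta^\beta$, and

$$|\varphi(0)|\le\int_0^\infty|F'(iy)|\,dy\le C\delta^\beta\int_0^\infty\frac{dy}{y^2+\ell^2}.\qquad∎$$

### Theorem 3.1

Let $f$ be an exact object that is piecewise smooth on $\Omega_a$ and satisfies $|f|\le M$. Let $b<a$. There are constants $C,\beta>0$, depending only on $f,M,a,b$, such that every object $u$ with

$$|u|\le M,\qquad\|Ru-Rf\|_{L^1((-a,a)\times S^1)}\le\varepsilon,\qquad TV(u)\le TV(f)+\varepsilon$$

satisfies $\|u-f\|_{L^1(\Omega_b)}\le C\varepsilon^\beta$.

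**Proof**—We may assume that $\varepsilon$ is small and positive. Put $\eta=\varepsilon^{1/16}$, $h=\eta^5$ and $\Omega'=\Omega_{a-\eta}$. Apply Lemma 2.1 to $w=u-f$, and let $g$ be the function (1). By (2) and (3), on $\Omega'$ we have

$$|\nabla g|\le C\eta^{-3},\qquad|w_h-g|+|\nabla(w_h-g)|+|\nabla H_\omega w_h|\le C\eta.\tag{10}$$

On any fixed compact subset of $\Omega_a$, the derivatives of $g$ are bounded independently of $\varepsilon$.

*Step 1: removing the edges.* Let $V$ be the set of endpoints of edges. On $\Gamma$, multiply $\nu$ by $\min\{1,\operatorname{dist}(x,V)/\eta\}$ and by $[f]/\eta$ truncated to $[-1,1]$. Because edges meet at nonzero angles, this field is $C/\eta$-Lipschitz. Extend it to the plane, project its values onto the unit disk, and multiply by a cutoff that passes from one on $\Omega_{a-2\eta}$ to zero outside $\Omega'$.

The resulting field $\xi$ is $C/\eta$-Lipschitz and satisfies $|\xi|\le1$. On $\Gamma$ it equals $\operatorname{sgn}([f])\nu$, except where $|[f]|<\eta$ or $\operatorname{dist}(x,V)<C\eta$. Therefore

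$$\int_{\Omega'}|(D^sf)*\rho_h|\ge\int\xi_h\cdot dD^sf\ge S(f)-C\eta.$$

The $h$-neighborhood of $\Gamma$ has area $O(h)$ and contains the support of $(D^sf)*\rho_h$. By (10), within $\Omega'$ we have $\nabla u_h=(D^sf)*\rho_h+O(\eta^{-3})$ on this neighborhood, and $\nabla u_h=\nabla f+\nabla g+O(\eta)$ off it. It follows that

$$TV(u)\ge\int_{\Omega'}|\nabla u_h|\ge S(f)+\int_{\Omega'}|\nabla f+\nabla g|-C\eta.$$

The assumption on $TV(u)$ now gives

$$\int_{\Omega'}|\nabla f+\nabla g|\le A(f)+C\eta.\tag{11}$$

*Step 2: $g$ is nearly constant on segments.* Let $\psi$ satisfy (5), and put $\psi_\eta(x)=\lambda\psi(x/\lambda)$ with $\lambda=1-\eta/a$. This function vanishes outside $\Omega'$, and $|\psi_\eta-\psi|\le C\eta$. For $z=\nabla^\perp\psi_\eta$, equation (8) gives $\int z\cdot\nabla f\ge A(f)-C\eta$, while $\int z\cdot\nabla g=0$. Together with (11), this yields

$$\int_{\Omega'}(|p|-z\cdot p)\le C\eta\qquad\text{for both }p=\nabla f\text{ and }p=\nabla f+\nabla g.\tag{12}$$

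Suppose first that $\nabla f\not\equiv0$. Fix a closed disk $B$ of radius $2\ell$, inside a piece, on which $\nabla f\ne0$. Put $n=\nabla f/|\nabla f|$. Since $|z|\le1$,

$$|n-z|^2\le2(1-z\cdot n),\qquad|p\cdot z^\perp|^2\le2|p|(|p|-z\cdot p).$$

Apply the first inequality with the first case of (12), and the second inequality with the second case. We obtain $\int_B|(\nabla f+\nabla g)\cdot\tau|^2\le C\eta$, that is, $\int_B|\nabla g\cdot\tau|^2\le C\eta$. The function $\nabla g\cdot\tau$ has a bounded Lipschitz constant on $B$, so

$$\sup_B|\nabla g\cdot\tau|\le C\eta^{1/4}.\tag{13}$$

By Theorem 2.3, the integral curves of $\tau$ in $B$ are straight. If instead $\nabla f\equiv0$, then (11) gives (13) for any fixed closed disk $B\subset\Omega_a$ and any constant unit vector $\tau$.

*Step 3: propagation.* Let $B'$ be the disk of radius $\ell$ concentric with $B$. For $x\in B'$, put $\omega=\tau(x)$ and $\varphi(t)=w_h(x+t\omega)$. By (10) and (13), Lemma 3.1 applies with $\delta=C\eta^{1/4}$ and bound $2M$. Using (10) again, we find $|g|\le C\eta^{\beta_1}$ on $B'$ for some $\beta_1>0$.

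Let $x_0$ be the center of $B'$, let $y\in\Omega_b\setminus B'$, and let $\omega$ now point from $x_0$ to $y$. By (2), $g(x_0+\zeta\omega)$ is uniformly bounded and holomorphic in a complex neighborhood of $[-\ell,|y-x_0|]$ of fixed width. The two-constants theorem in this neighborhood, slit along $[-\ell/2,\ell/2]$, gives $|g(y)|\le C\eta^{\beta_2}$. The exponent $\beta_2\in(0,\beta_1]$ can be chosen independently of $y$. Finally,

$$\|w\|_{L^1(\Omega_b)}\le\|w-w_h\|_{L^1(\Omega_b)}+\|w_h\|_{L^1(\Omega_b)}\le h\,TV(w)+C\eta+C\eta^{\beta_2}.$$

Since $TV(w)\le2TV(f)+1$ and $\eta=\varepsilon^{1/16}$, the theorem follows. ∎

Conversely, suppose that $\|f\|_\infty<M$ and $f$ is not exact. By Theorem 2.1(ii), a small ghost lowers the TV, and by analyticity it is not identically zero on $\Omega_b$. The estimate then fails even at $\varepsilon=0$. For piecewise smooth images with $\|f\|_\infty<M$, exactness, Hölder stability and condition (9) are therefore equivalent.

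## IV. Discussions and Conclusion

Lemma 2.3 also limits what other sparsifying transforms can achieve. Suppose that a nonnegative functional is continuous on $C^k(\overline\Omega_a)$ and vanishes at zero. Its infimum over the objects that share the data of a given $C^k$ image is zero, since ghosts can nearly cancel that image on the ROI. Such a functional can recover a smooth image only if it vanishes on that image.

The same lemma decides Conjecture 4.3 of Yu and Wang (2009). That conjecture concerns nonnegative images whose Gaussian curvature

$$\kappa[f]=\frac{\det D^2f}{(1+|\nabla f|^2)^2}$$

is piecewise constant. It asserts that the ROI is recovered by minimizing the $\ell_1$ norm of $\nabla\kappa$. We consider images in $C^{1,1}(\overline\Omega_a)$ that are $C^3$ up to the boundary of each piece. Their curvature is a bounded function, so no products of delta functions arise. With jumps counted as in that paper, the functional is

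$$\mathcal K(f)=TV(\kappa[f])=\int_{\Omega_a\setminus\Gamma}|\nabla\kappa|\,dx+\int_\Gamma|[\kappa]|\,d\mathcal H^1.$$

### Theorem 4.1

(a) For every image in this class, the infimum of $\mathcal K$ over the images in the class with the same data is zero. Thus no image in the class with nonconstant curvature is a minimizer.

(b) There are an object $f\ge1$ on $\Omega_1$ with piecewise constant curvature, and a ghost $g\in C_c^\infty(\Omega_1)$, such that $\mathcal K(f+\lambda g)<\mathcal K(f)$ for all small $\lambda>0$. Thus the conjecture is false even for local minimization among positive objects.

**Proof**—(a) Adding $tx_1$ to $f$ leaves $\det D^2f$ unchanged and increases the slope. This gives $\mathcal K(f+tx_1)=O(t^{-4})$ as $t\to\infty$. The map $v\mapsto\mathcal K(f+v)$ is continuous on $C^3(\overline\Omega_a)$, so by Lemma 2.3 we may replace $tx_1$ by a ghost.

(b) For large $\varrho$, join a sphere to a cylinder by setting

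$$f(x)=1+\varrho-\sqrt{\varrho^2-x_2^2-\max\{x_1,0\}^2}\qquad\text{on }\Omega_1.$$

This image is $C^{1,1}$. Its curvature is $\varrho^{-2}$ for $x_1>0$ and zero for $x_1<0$, and $\Gamma$ is the vertical diameter of the ROI.

For $v\in C^3(\overline\Omega_a)$, we have $\kappa[f+\lambda v]=\kappa[f]+\lambda Lv+O(\lambda^2)$ in $C^1$ on each half disk. With $W=1+|\nabla f|^2$ and subscripts denoting partial derivatives,

$$Lv=\frac{f_{11}v_{22}+f_{22}v_{11}-2f_{12}v_{12}}{W^2}-\frac{4\kappa[f]\,\nabla f\cdot\nabla v}{W}.$$

Measure jumps as right minus left. The jump of the curvature stays positive for small $\lambda>0$, so

$$\mathcal K(f+\lambda v)=\mathcal K(f)+\lambda\mathcal K'(v)+O(\lambda^2),\qquad\mathcal K'(v)=\int_{\Omega_a\setminus\Gamma}|\nabla Lv|\,dx+\int_\Gamma[Lv]\,d\mathcal H^1.$$

Take $v=-x_2^2/2$. On the left half disk, $Lv=0$. On the right half disk, $Lv=-\varrho^{-1}+O(\varrho^{-3})$ in $C^1$. Hence

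$$\mathcal K'(v)=-2a\varrho^{-1}+O(\varrho^{-3})<0$$

for large $\varrho$. Since $\mathcal K'$ is continuous on $C^3(\overline\Omega_a)$, Lemma 2.3 provides a ghost $g\in C_c^\infty(\Omega_1)$ with $\mathcal K'(g)<0$. For small $\lambda>0$, the object $f+\lambda g$ is positive on $\Omega_1$, has the same data as $f$, and has a smaller value of $\mathcal K$. ∎

Several questions remain open. Theorem 4.1 refutes the proposed minimization, but it does not decide whether two images of piecewise constant curvature can have the same data and differ on the ROI. The exponent in Theorem 3.1 depends on the image and is not claimed to be optimal. The image constructed in Theorem 2.4 is only shown to be $W^{1,1}$ between the edges, so Theorem 3.1 need not apply to it. We have not treated three-dimensional scans, discrete models, or a TV taken over the whole object.

In conclusion, condition (5) describes all the images that TV minimization recovers on a planar disk ROI. They need not have a sparse gradient, but at least half of their variation must be singular, and this fraction is best possible.
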